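\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\bpoly}{\beta_\ast^{\mathrm{poly}}}
\newcommand{\bsq}{\beta_\ast^{\mathrm{SQ}}}
\newcommand{\eps}{\varepsilon}

\title{The Computational Theory-to-Practice Gap in Deep Learning:\\
Convergence Orders of Efficient Algorithms\\
on Neural Network Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
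\maketitle

\begin{abstract}
Functions that ReLU networks with $n$ weights approximate at the rate $n^{-\alpha}$ can be recovered in $L^2$ from point samples with an order of convergence that does not depend on the dimension. Grohs and Voigtlaender, who proved this, left open whether an efficient algorithm can do the same. We give an explicit formula for the order that efficient algorithms achieve, in terms of $\alpha$, the dimension $d$, the error norm $L^p$, the depth $L$ and the growth of the weights. A polynomial-time algorithm attains this order. For statistical query algorithms it is the exact order at every odd depth $L\ge3$, with no unproved hypothesis. If local pseudorandom generators exist, it is optimal among all polynomial-time algorithms up to replacing $\lfloor L/2\rfloor$ by $\lfloor L/2\rfloor-1$ in one term, and exactly optimal for sufficiently deep networks with bounded weights. The order decays like $1/d$, so efficient algorithms suffer from the curse of dimensionality in every $L^p$. We obtain corresponding results for numerical integration.
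\end{abstract}

\section{Introduction}

Many classes of functions can be approximated by deep ReLU networks at high or dimension-independent rates. Training algorithms, which only see point samples, usually fall short of these rates \cite{AD}. Grohs and Voigtlaender \cite{GV} proved that lack of information is one cause of this \emph{theory-to-practice gap}. Consider all functions on $[0,1]^d$ that deep networks with $n$ weights approximate to accuracy $n^{-\alpha}$. However large $\alpha$ is, no algorithm using $m$ samples has a uniform error decaying faster than $m^{-1/d}$ on this class.

The same paper contains two positive results. In $L^2$ the order $\alpha/(2+2\alpha)$ is attainable in every dimension, and for integration one can gain the same amount over plain Monte Carlo. This suggests that deep learning remains viable for high-dimensional problems in which a small mean square error suffices. But the algorithms behind both results minimize an empirical risk over the whole class, and it is stressed in \cite[Sections~1.1.2 and~1.1.3]{GV} that polynomial-time algorithms with these orders need not exist. We ask which order an \emph{efficient} algorithm can achieve, and find a second gap, caused by computation.

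\subsection{Description of Results}

Let $\Sigma_n$ be the set of functions on $Q=[0,1]^d$ realized by ReLU networks with at most $n$ nonzero weights, of magnitude at most $\bc(n)$, and with at most $\bl(n)$ layers. The unit ball of the approximation space $A^{\alpha,\infty}_{\bl,\bc}$ of \cite{GV} is
\[
 U=\Big\{f\in C(Q):\ \|f\|_{L^\infty}\le1\ \text{ and }\ \inf_{g\in\Sigma_n}\|f-g\|_{L^\infty}\le n^{-\alpha}\ \text{ for all } n\in\N\Big\}.
\]
Unless stated otherwise, we assume that $L:=\sup_n\bl(n)$ is finite and that $\bc(n)=n^{\theta+o(1)}$ for some $\theta\in[0,\infty)$. We put
\[
 J:=\lfloor L/2\rfloor,\qquad \gamma:=\theta L+J,\qquad \sigma:=\alpha+\gamma .
\]
The problems considered are the embeddings $\iota_p:U\to L^p(Q)$, $1\le p\le\infty$, and the integral $T_{\int}:U\to\R$. All our results are expressed through one function. For $t\in\N$ let $\tau:=\min\{t,\sigma/2\}$ and
\begin{equation}\label{eq:B}
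 B_p(t):=\begin{cases}
 \dfrac{\alpha}{d\,\tau} & \text{if } p\alpha/d\le\tau,\\[3mm]
 \dfrac1p+\dfrac{\alpha/d-\tau/p}{\sigma-\tau} & \text{if } \tau\le p\alpha/d\le\sigma,\\[3mm]
 \dfrac1p+\dfrac{\alpha}{d\,\sigma} & \text{if } p\alpha/d\ge\sigma .
 \end{cases}
\end{equation}
This function is non-increasing in $t$, and $B_p(t)\le\alpha/(d\tau)$ in all three cases; see Lemma~\ref{lem:opt}.

\subsubsection{Approximation in polynomial time}

Let $\bpoly(U,S)$ be the best order of convergence for the problem $S$ among randomized algorithms that use $m$ point samples and run in time polynomial in $m$. The dimension is fixed, and the polynomial may depend on it in any way. The hardness part of our first theorem uses a standard cryptographic hypothesis, the existence of a local pseudorandom generator with polynomial stretch (Assumption~\ref{ass:prg}).

\begin{theorem}[see Theorems~\ref{thm:upper} and~\ref{thm:polyhard}]\label{thm:main1}
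We have $\bpoly(U,\iota_p)\ge B_p(J)$. If $L\ge4$ and Assumption~\ref{ass:prg} holds, then
\[
 B_p(J)\le\bpoly(U,\iota_p)\le B_p(J-1).
\]
If moreover $\alpha+\theta L\le J-2$, then the two bounds agree and
\[
 \bpoly(U,\iota_p)=\min\Big\{\frac2d\cdot\frac{\alpha}{\alpha+\gamma},\ \ \frac1p+\frac1d\cdot\frac{\alpha}{\alpha+\gamma}\Big\}.
\]
\end{theorem}

Under the assumption, then, no polynomial-time algorithm has an order above $\alpha/d$ in any $L^p$ once three hidden layers are allowed. This applies to stochastic gradient descent in finite precision, with any architecture of polynomial size and any polynomial number of steps. Reaching $L^2$ error $\eps$ in time $O(\eps^{-\kappa})$ requires
\[
 \kappa\ge\frac d\alpha\,\min\{J-1,\sigma/2\},
\]
even with adaptively chosen samples (Remark~\ref{rem:adaptive}). The corresponding bound in \cite{GV} is $\kappa\ge2/3$, and counting samples cannot give a bound that grows with $d$. On the positive side, the $L^2$ order $1/2$ is attained in polynomial time whenever $\alpha\ge dJ/2$.

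As an example, take $d=100$, $\alpha=2$, eight layers and bounded weights. With unlimited computation the $L^2$ order is at least $1/3$. In polynomial time it is exactly $1/150$.

\subsubsection{Approximation by statistical queries}

A statistical query algorithm may ask for polynomially many averages $\int_Q\varphi(x,f(x))\,dx$. Each is returned with the accuracy that $m$ random samples would provide, and computation is free. The standard example is gradient descent with inexact gradients. For the optimal order $\bsq$ of such algorithms no hypothesis is needed.

\begin{theorem}[see Theorems~\ref{thm:upper} and~\ref{thm:sqhard}]\label{thm:main2}
If $L\ge3$ is odd, then for all $d$, $\alpha$, $\theta$ and $p$,
\[
 \bsq(U,\iota_p)=B_p(J).
\]
If $L\ge4$ is even, then $B_p(J)\le\bsq(U,\iota_p)\le B_p(J-1)$.
\end{theorem}

For two hidden layers, $\alpha\ge1$ and $d\ge p\alpha$, the order is exactly $\alpha/d$, for every $\theta$.

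\subsubsection{Integration}

\begin{theorem}[see Theorem~\ref{thm:int}]
We have $\bpoly(U,T_{\int})\ge\frac12+B_2(J)$. If $L\ge4$ and Assumption~\ref{ass:prg} holds, then $\bpoly(U,T_{\int})\le\frac12+B_2(J-1)$.
\end{theorem}

An efficient quadrature method therefore gains at most $\alpha/d$ over plain Monte Carlo.

\subsubsection{General Comments}

\begin{itemize}
\item Formula \eqref{eq:B} reflects two resources of a network with $n$ weights. It has at most $n^{dJ+o(1)}$ affine pieces, and it is a difference of convex functions with slopes $n^{\gamma+o(1)}$. Roughly speaking, it can produce $n^{dw}$ bumps of width $n^{-u}$ and height $n^{-\alpha}$ when $w\le J$ and $u+w\le\sigma$. We show that the signs of these bumps can be made unpredictable at almost no extra cost, and that efficient algorithms meet no other obstacle.
\item If $\bl$ is unbounded, then $U$ contains the unit ball for $\min\{\bl,L\}$ and $\bc\equiv1$, for every $L$. Letting $L\to\infty$ gives $\bsq(U,\iota_p)=0$. Under Assumption~\ref{ass:prg} it also gives $\bpoly(U,\iota_p)=0$ and $\bpoly(U,T_{\int})\le\frac12$.
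\item An unconditional form of Theorem~\ref{thm:main1} should not be expected, since fitting a network with weights of polynomial bit length is an NP search problem.
\item Where $B_p(J)<B_p(J-1)$, we do not determine the exact value of $\bpoly$, nor that of $\bsq$ for even $L$. Our algorithm is not meant to be practical: the exponent of its running time depends on $d$.
\end{itemize}

\subsection{Related work}

\subsubsection{Sampling Complexity}

The case $p=\infty$ of \eqref{eq:B} is the exact uniform order found in \cite{GV}. The four cases in the $L^2$ hardness bound \cite[Theorem~7.1]{GV} are those of $B_2(1)$ with $d=1$. Berner, Grohs and Voigtlaender \cite{BGV} gave non-asymptotic bounds. For $\bc\equiv1$, Grohs, Lanthaler and Trautner \cite{GLT} proved that no order above $\frac1p+\frac{\alpha}{d\sigma}$ is possible. By Theorem~\ref{thm:main1}, their bound is attained in polynomial time if $p\ge d\sigma/\alpha$. None of these lower bounds takes the cost of computation into account.

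\subsubsection{Computational Hardness of Learning}

There are many cryptographic \cite{KV,DV,CGKM} and statistical query \cite{SVWX,CGKM} lower bounds for learning neural networks. Local generators were used for this purpose by Daniely and Vardi \cite{DV}, and hardness with chosen sample points is proved in \cite{CGKM}. These works let the dimension grow and show superpolynomial cost. In fixed dimension our problem can always be solved at a cost polynomial in $1/\eps$, and the question is the exponent. A reduction must therefore not lose a power of $n$ in the size of the network or of its weights.

\subsubsection{Origin of the Tools}

The hard instances combine the replication of neurons from \cite[Section~3]{GV}, zigzag functions \cite{Tel}, digit extraction \cite{BMM} and tabulation hashing with derived characters \cite{TZ}. The bound $O(n^{J})$ on the number of affine pieces is known for $d=1$ \cite{GKNV}; we obtain a multivariate version from cuttings. The decomposition of a network into convex parts, and the linear constraints used to fit such differences, appear in \cite{SGKS}. Lemma~\ref{lem:sections} is a variant for functions of the volume-sensitive bound on caps in \cite{AAFM}, and uses the same idea of polarity. Sampling numbers of convex functions are studied in \cite{BCDDPS}. Learning by greedy covering goes back to \cite{BEHW}.

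\subsection{Notation}

We write $|E|$ for Lebesgue measure, $\#E$ for cardinality and $\varrho(z)=\max\{0,z\}$. Simplices are closed and $d$-dimensional. Constants, including those implied by $O$, $\lesssim$ and $\asymp$, may depend on all fixed parameters, but not on $f$, $m$ or $n$.

\subsection{Structure of the paper}

Section~\ref{sec:setting} defines the two classes of algorithms. Section~\ref{sec:rich} constructs the hard instances. Sections~\ref{sec:upper} and~\ref{sec:hard} give error bounds and hardness results for approximation, and Section~\ref{sec:int} treats integration. Two lemmas are postponed to Appendix~\ref{sec:app}.

\section{The notion of efficient algorithms on neural network approximation spaces}\label{sec:setting}

\subsection{Networks}

A network with $L'$ layers realizes the function $T_{L'}\circ\varrho\circ T_{L'-1}\circ\dots\circ\varrho\circ T_1$, where $T_jx=A_jx+b_j$. The weights of layer $j$ are the entries of $A_j$ and $b_j$. The $j$-th hidden layer consists of the components of $\varrho\circ T_j$. The functions $\bl:\N\to\N_{\ge2}$ and $\bc:\N\to\N$ are non-decreasing, so the sets $\Sigma_n$ increase with $n$. The description of the unit ball $U$ given above is \cite[Lemma~2.1]{GV}.

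\subsection{Polynomial-time algorithms}

A \emph{polynomial-time algorithm} is a probabilistic Turing machine that runs for $m^{O(1)}$ steps on input $m$. It selects at most $m$ rational points of $Q$, non-adaptively as in \cite{GV}, and receives the values of $f$ there to as many binary digits as it requests. For integration it returns a rational number. For approximation it returns a Boolean circuit that evaluates a step function on a dyadic grid. This includes algorithms that return a ReLU network with rational weights, which can be converted to such a circuit with exponentially small error.

We let $\bpoly(U,S)$ be the supremum of all $\beta\ge0$ for which some polynomial-time algorithm has expected error $O(m^{-\beta})$, uniformly over $f\in U$.

A sequence of random strings indexed by $\lambda\in\N$ is \emph{pseudorandom} if every family of circuits of size $\lambda^{O(1)}$ distinguishes it from uniform strings with an advantage that decays faster than every power of $\lambda$.

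\begin{assumption}\label{ass:prg}
There are $r_0\in\N$, $\delta_0>0$ and maps $G_\lambda:\{\pm1\}^\lambda\to\{\pm1\}^{\lceil\lambda^{1+\delta_0}\rceil}$ such that each output coordinate depends on at most $r_0$ input coordinates and the image of a uniform seed is pseudorandom.
\end{assumption}

The usual candidate is due to Goldreich \cite{Gol}; see \cite{App} for a survey and \cite{IKOS,JLS} for applications. Composing the generator with itself a fixed number of times yields any polynomial stretch, still with constant locality.

\subsection{Statistical query algorithms}

A \emph{query} is a measurable function $\varphi:Q\times\R\to[0,1]$. With $P_f(\varphi):=\int_Q\varphi(x,f(x))\,dx$, an answer $z$ is \emph{admissible} if
\[
 |z-P_f(\varphi)|\le\max\big\{1/m,\ \sqrt{P_f(\varphi)/m}\,\big\}.
\]
Up to a constant factor in $m$, this is the oracle $\mathrm{VSTAT}(m)$ of \cite{FGRVX}, which refines the model of Kearns \cite{Kea}. A \emph{statistical query algorithm} asks $m^{O(1)}$ queries, adaptively and possibly at random, and returns an element of $L^p(Q)$. We let $\bsq(U,\iota_p)$ be the supremum of all $\beta\ge0$ for which such an algorithm has expected error $O(m^{-\beta})$, uniformly over $f\in U$ and over all admissible ways of answering.

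\section{Richness of the unit ball}\label{sec:rich}

In this section we show that $U$ contains sums of many pyramids with unpredictable signs. Fix an integer $1\le t\le J$ and real numbers $u,w$ with
\begin{equation}\label{eq:uw}
 0<w<\min\{u,\ \sigma-u,\ t\}.
\end{equation}
For large $n$ choose integer powers of two $k\asymp n^{w/t}$, $h\asymp n^{-u}$ and $a\in(\frac12n^{-\alpha},n^{-\alpha}]$. Put $H:=k^{-t}$, so that $h/H\to0$. Divide $Q$ into $N:=H^{-d}\asymp n^{dw}$ \emph{cells} of side $H$. The \emph{core} of a cell is the concentric cube of side $H/2$.

For $s\in[0,1]$ define
\[
 Z_i(s):=\operatorname{dist}(s,2k^{-i}\Z)\quad(0\le i\le t),\qquad e_i(s):=\lfloor k^iZ_{i-1}(s)\rfloor\quad(1\le i\le t).
\]
Then $Z_0(s)=s$ and $Z_i\circ Z_{i-1}=Z_i$. Moreover, $Z_i$ maps each interval of the grid $k^{-i}\Z$ isometrically onto $[0,k^{-i}]$ and preserves the distance to $H\Z$. By induction on $i$, the digits $e_1(s),\dots,e_i(s)$ of a point $s\notin H\Z$ determine, and are determined by, the interval of this grid that contains $s$. Hence, with $D:=dt$, the \emph{address}
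\[
 e(c):=(e_i(x_\nu))_{i\le t,\,\nu\le d},\qquad x\text{ in the interior of }c,
\]
is a bijection from the set of cells onto $\{0,\dots,k-1\}^D$.

An \emph{offset} is a point $y\in[\frac H4+h,\frac{3H}4-h]^d$. Let $y_c$ be the point of the cell $c$ that $Z_t$, applied in each coordinate, maps to $y$. For signs $\chi(c)\in\{\pm1\}$ put
\[
 g_{\chi,y}(x):=\sum_c\chi(c)\,\varrho\big(h-\|x-y_c\|_1\big),\qquad f_{\chi,y}:=\frac ah\,g_{\chi,y}.
\]
Each pyramid is supported in a core. The norm of $f_{\chi,y}$ does not depend on $\chi$ or $y$, and
\begin{equation}\label{eq:norm}
 \|f_{\chi,y}\|_{L^p}\asymp a\,(Nh^d)^{1/p}\asymp n^{-\alpha-d(u-w)/p}.
\end{equation}

\begin{lemma}\label{lem:amp}
There is $\eta>0$ such that the following holds for all large $n$. Suppose that $g_{\chi,y}$ is realized on $Q$ by a network with at most $L$ layers and weights of magnitude at most $n^\eta$, with at most $kn^\eta$ nonzero weights in each of the first $2t$ layers and at most $n^\eta$ in each further layer. Then $f_{\chi,y}\in U$.
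\end{lemma}

\begin{proof}
Choose $\eta<1-w/t$ with $2L\eta<\sigma-u-w$. Using $z=\varrho(z)-\varrho(-z)$, extend the network to exactly $L$ layers. Create a neuron with constant value $1$ in the first hidden layer, copy it through the others, and replace all biases after the first layer by weights attached to it. All layers after the first are now positively homogeneous. Layers $2j-1$ and $2j$ together have at most $s_j$ nonzero weights, where $s_j=Ckn^\eta$ for $j\le t$ and $s_j=Cn^\eta$ for $t<j\le J$.

For each $j\le J$, replace every neuron of hidden layer $2j-1$ by $r_j:=\lfloor n/(Ls_j)\rfloor\asymp n/s_j$ copies with the same incoming and outgoing weights. This changes only layers $2j-1$ and $2j$, and it multiplies the realization by $r_j$. The new network has at most $nJ/L+Cn^\eta\le n$ nonzero weights. Now multiply every layer by $\bc(n)n^{-\eta}$. Since $\bl(n)=L$ for large $n$, we obtain $A\,g_{\chi,y}\in\Sigma_n$ with
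\[
 A=(\bc(n)n^{-\eta})^L\prod_{j\le J}r_j\ge n^{\gamma-w-2L\eta}\ge\frac ah .
\]
Shrinking the last layer gives $f_{\chi,y}\in\Sigma_{n'}$ for all $n'\ge n$. For $n'<n$ the zero network is accurate enough, because $\|f_{\chi,y}\|_{L^\infty}\le n^{-\alpha}$.
\end{proof}

We shall use repeatedly that a continuous piecewise affine function with $s$ pieces on an interval is a constant plus a linear combination of $s$ shifted ReLUs. The coefficients are the first slope and the jumps of the slope. To keep them small, all discrete data will be carried at amplitude $H$.

\begin{lemma}\label{lem:digits}
Let $1\le j\le t$ and $\Lambda\ge1$. Consider a bounded number of maps $\Gamma:\{0,\dots,k-1\}\to\N_0$ with $\Gamma(0)\le\Lambda$ and $|\Gamma(e+1)-\Gamma(e)|\le\Lambda$. There is a network with $2j$ layers and $O(k)$ nonzero weights of magnitude $O(\Lambda)$ whose outputs are non-negative on $Q$ and consist of
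\begin{itemize}
\item the functions $Z_j(x_\nu)$ for $\nu\le d$, and
\item for each $\Gamma$, $i\le j$ and $\nu\le d$, a function that equals $H\,\Gamma(e_i(x_\nu))$ on all cores.
\end{itemize}
\end{lemma}

\begin{proof}
Layers $2i-1$ and $2i$ apply univariate functions to $Z_{i-1}(x_\nu)\in[0,k^{1-i}]$. One is $Z_i$, which has $k$ pieces of slope $\pm1$ on this interval. The others, one for each $\Gamma$, equal $H\Gamma(e)$ on $[ek^{-i}+\frac H4,(e+1)k^{-i}-\frac H4]$, are affine in the gaps and are constant at both ends. They have $O(k)$ pieces with slopes of magnitude at most $2\Lambda$. If $x$ lies in a core, then $Z_{i-1}(x_\nu)$ has distance at least $H/4$ from $H\Z$, so the values are as claimed. Outputs of earlier stages are non-negative and can be copied with one weight per layer.
\end{proof}

Two more building blocks are needed. Given a \emph{table} $T:\{0,\dots,s-1\}\to\{\pm1\}$, let $\widetilde T:\R\to[-1,1]$ equal $T(j)$ on $[j-\frac14,j+\frac14]$, be affine in the gaps and be constant on the two unbounded intervals. The function $z\mapsto H\widetilde T(z/H)$ needs one hidden layer with $O(s)$ neurons, outer weights $O(1)$ and biases $O(sH)$.

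Next, put $\delta(x):=\sum_\nu|Z_t(x_\nu)-y_\nu|$, which equals $\|x-y_c\|_1$ on the cell $c$. Suppose that $\vartheta_1,\dots,\vartheta_r:Q\to[-1,1]$ satisfy $\vartheta_l(x)=s_l(c)\in\{\pm1\}$ whenever $\|x-y_c\|_1<h$, and that $\chi(c)=\Pi(s_1(c),\dots,s_r(c))$ for some $\Pi:\{\pm1\}^r\to\{\pm1\}$. Then
\begin{equation}\label{eq:out}
 g_{\chi,y}(x)=\sum_{\epsilon\in\{\pm1\}^r}\Pi(\epsilon)\,\varrho\Big(h-\delta(x)-H\sum_{l=1}^r\big(1-\epsilon_l\vartheta_l(x)\big)\Big),\qquad x\in Q .
\end{equation}
Indeed, all terms vanish if $\delta(x)\ge h$. If $\delta(x)<h$, then only the term $\epsilon=(s_l(c))_l$ survives, since $2H>h$.

\begin{lemma}\label{lem:indep}
Let $2t+1\le L$, $q\in\N$ and $y=(\frac H2,\dots,\frac H2)$. For large $n$ there is a random family of signs $\chi$ such that any $q$ of them are independent and uniform, $-\chi$ has the same law as $\chi$, and $f_{\chi,y}\in U$ for every outcome.
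\end{lemma}

\begin{proof}
Let $r:=qD$ and $v_l:=(1,l,\dots,l^{D-1})$ for $1\le l\le r$. Take tables $T_1,\dots,T_r$ of length $O(k)$ with independent uniform entries, and set
\[
 \chi(c):=\prod_{l=1}^rT_l\big(\langle v_l,e(c)\rangle\big).
\]
Replacing $T_1$ by $-T_1$ shows the symmetry. For $c\ne c'$ the polynomial $l\mapsto\langle v_l,e(c)-e(c')\rangle$ has fewer than $D$ roots. Hence, among any $q$ or fewer distinct cells, the first uses a table entry that none of the others uses. The product of their signs thus has mean zero, which proves the independence.

By Lemma~\ref{lem:digits} with $j=t-1$ and $\Gamma(e)=e$, hidden layer $2t-2$ can hold the values $Z_{t-1}(x_\nu)$ and, on the cores, the values $He_i(x_\nu)$ for $i<t$. For $t=1$ we use the input itself. The last digit is not extracted. In its place we use $Z_{t-1}(x_\nu)-H/2$, which differs from $He_t(x_\nu)$ by $|x_\nu-(y_c)_\nu|$. So a vector $Hz(x)$ is available such that $\|z(x)-e(c)\|_1<h/H$ whenever $\|x-y_c\|_1<h$. Since $h/H\to0$, the functions $\vartheta_l(x):=\widetilde T_l(\langle v_l,z(x)\rangle)$ are as required for \eqref{eq:out}.

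Hidden layer $2t-1$ provides the functions $H\vartheta_l$. It also provides $\delta$, because $|Z_t(x_\nu)-H/2|$ is a function of $Z_{t-1}(x_\nu)$ with $2k$ pieces of slope $\pm1$. Hidden layer $2t$ consists of the $2^r$ ReLUs in \eqref{eq:out}, and layer $2t+1$ sums them. All weights are $O(1)$. There are $O(k)$ of them in the first $2t$ layers and $O(1)$ in the last. Lemma~\ref{lem:amp} applies.
\end{proof}

A generator with $N$ outputs cannot in general be stored in the network, since $N$ may be far larger than $n$. We use a tensor power of a generator with $k$ outputs instead.

\begin{lemma}\label{lem:pseudo}
Let $2t+2\le L$, and let Assumption~\ref{ass:prg} hold. For large $n$ there is a random family of signs $\chi$ such that $f_{\chi,y}\in U$ for every outcome and every offset $y$, and such that circuits of size $n^{O(1)}$ distinguish $\chi$ from independent uniform signs only with advantage $o(1)$.
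\end{lemma}

\begin{proof}
\textbf{Step 1 (The signs):} Let $\eta$ be as in Lemma~\ref{lem:amp} and $\lambda:=\lceil n^{\eta/(2D)}\rceil$. Take a generator $G:\{\pm1\}^\lambda\to\{\pm1\}^k$ of constant locality $r_1$. Its output number $e$ is a function $\Pi_e$ of the seed entries at positions $\Gamma_1(e),\dots,\Gamma_{r_1}(e)\in\{0,\dots,\lambda-1\}$.

Let $S^{(0)}$ be an array of independent uniform signs indexed by $\{0,\dots,\lambda-1\}^D$. For $j=1,\dots,D$, obtain $S^{(j)}$ by applying $G$ to every line of $S^{(j-1)}$ in direction $j$. Set $\chi(c):=S^{(D)}_{e(c)}$. If $S^{(j-1)}$ is replaced by a uniform array, then $S^{(j)}$ consists of polynomially many independent outputs of $G$, and is pseudorandom by the hybrid argument. The later steps are computed by circuits of polynomial size. Adding the $D$ resulting advantages shows that $\chi$ is pseudorandom.

Write $e(c)=(e^1,\dots,e^D)$. Unwinding the definition, $\chi(c)$ is one fixed Boolean function of the $r_1^D$ entries
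\[
 S^{(0)}_{\Gamma_{l_1}(e^1),\dots,\Gamma_{l_D}(e^D)},\qquad 1\le l_1,\dots,l_D\le r_1,
\]
and of the $D2^{r_1}$ bits in the truth tables of $\Pi_{e^1},\dots,\Pi_{e^D}$. The number of these arguments does not depend on $n$.

\textbf{Step 2 (The network):} Apply Lemma~\ref{lem:digits} with $j=t$ and $\Lambda=\lambda$ to the maps $\Gamma_l$ and to the $\{0,1\}$-valued maps that give the truth table of $\Pi_e$. Regard $S^{(0)}$ as a table of length $\lambda^D$, so that the entry above has index $\sum_j\lambda^{j-1}\Gamma_{l_j}(e^j)$. Use tables of length two to turn the truth table bits into signs. On the cores, $H$ times each index is a linear combination of the outputs of Lemma~\ref{lem:digits}. We merge these linear combinations into layer $2t$. Then hidden layer $2t$ evaluates all tables, and with $2d$ more neurons it provides $\delta$. Hidden layer $2t+1$ consists of the ReLUs in \eqref{eq:out}, and layer $2t+2$ sums them.

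The weights have magnitude $O(\lambda^D)$. There are $O(k\lambda^D)$ of them in the first $2t$ layers and $O(\lambda^D)$ in the last two. Since $\lambda^D=O(n^{\eta/2})$, Lemma~\ref{lem:amp} applies.
\end{proof}

\section{Error bounds for approximation in \texorpdfstring{$L^p$}{Lp}}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For $L\ge2$ and $1\le p\le\infty$ we have $\bsq(U,\iota_p)\ge B_p(J)$ and $\bpoly(U,\iota_p)\ge B_p(J)$.
\end{theorem}

The proof uses the two structural properties of $\Sigma_n$ mentioned in the introduction.

\subsection{Affine pieces}

Counting layer by layer gives $O(n^{d(L-1)})$ affine pieces. Because weights are counted and not neurons, two consecutive hidden layers contribute essentially no more than one. To prove this we use the \emph{cutting lemma} \cite{CF,Mat}. Given finitely many hyperplanes in $\R^d$ with non-negative masses and given $r\ge1$, one can cover $\R^d$ by at most $C_dr^d$ possibly unbounded simplices, such that the hyperplanes meeting the interior of any one of them carry at most a fraction $1/r$ of the total mass. Intersecting and retriangulating, the same holds for a subdivision of any given simplex. It also holds for two families at once: normalize each to mass one and use the parameter $2r$.

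\begin{lemma}\label{lem:pieces}
For every $\eps>0$ and $g\in\Sigma_n$, the cube $Q$ is a union of at most $C(d,L,\eps)\,n^{dJ+\eps}$ simplices on each of which $g$ is affine.
\end{lemma}

\begin{proof}
Group the hidden layers into at most $\lceil(L-1)/2\rceil=J$ consecutive pairs, where the second layer of the last pair may be empty. It suffices to prove the following claim for each $s\in\N$. If all inputs of a pair are affine on a simplex, then this simplex is a union of $O(n^{d(1+2/s)})$ simplices on which all outputs of the pair are affine.

Let $\Delta$ be a subsimplex. Call a neuron of the first layer \emph{open} on $\Delta$ if its preactivation takes both positive and negative values there. Give it the mass $1+{}$(its number of nonzero outgoing weights), and let $X(\Delta)\le2n$ be the total mass of the open neurons. Call a neuron of the second layer \emph{ready} if no open neuron feeds into it. Its preactivation is then affine on $\Delta$. At most $X(\Delta)$ neurons are not ready. Let $Y(\Delta)\le n$ be the number of ready neurons whose preactivation takes both signs on $\Delta$.

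Apply the cutting lemma to the zero hyperplanes of the two families counted by $X$ and $Y$. This divides $\Delta$ into at most $Cr^d$ simplices $\Delta'$ with
\[
 X(\Delta')\le X(\Delta)/r,\qquad Y(\Delta')\le Y(\Delta)/r+X(\Delta),
\]
where the last term accounts for neurons that have just become ready. By induction, after $j$ rounds we have $X\le2n/r^j$ and $Y\le(2j+1)n/r^{j-1}$. Take $r=(2s+6)n^{1/s}$ and $j=s+2$. Then $X=Y=0$ on all simplices, so both layers are affine on them. Their number is at most $(Cr^d)^{s+2}=O(n^{d(1+2/s)})$.
\end{proof}

\subsection{Differences of convex functions}

Let $\DC(W)$ be the set of differences $\psi_1-\psi_2$ of convex functions on $\R^d$ whose subgradients lie in $[-W,W]^d$.

\begin{lemma}[cf.\ \cite{SGKS}]\label{lem:dc}
$\Sigma_n\subset\DC(\bc(n)^Ln^J)$.
\end{lemma}

\begin{proof}
We write the preactivations of each layer as $z^+-z^-$ with componentwise convex $z^\pm$, starting with $z^+=A_1x+b_1$ and $z^-=0$. Note that $\varrho(z^+-z^-)=\max\{z^+,z^-\}-z^-$. If the next layer is $(A,b)$, and $A_\pm$ are the positive and negative parts of $A$, we can take the new parts to be
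\[
 A_+\max\{z^+,z^-\}+A_-z^-+b\qquad\text{and}\qquad A_-\max\{z^+,z^-\}+A_+z^-.
\]
By induction, the Lipschitz constants of both parts in layer $j$ with respect to $x_\nu$ are bounded by column $\nu$ of $|A_j|\cdots|A_1|$, with absolute values taken entrywise. As in \cite[Lemma~4.1]{GV}, we now bound the odd factors by $\bc(n)$ in the norm $\ell^1\to\ell^\infty$ and the even factors by $n\,\bc(n)$ in the norm $\ell^\infty\to\ell^1$.
\end{proof}

In the next lemma it is essential that $v$ enters quadratically.

\begin{lemma}\label{lem:compare}
Let $g,g'\in\DC(W)$, $0<a\le W$ and $b,v>0$. Call a simplex $T\subset Q$ \emph{flat} if $|g-\zeta|\le a$ on $T$ for an affine function $\zeta$ with gradient in $[-2W,2W]^d$. Suppose that every flat simplex with $|T|\ge v$ contains a point at which $|g-g'|\le ba$. Then the set $\{x\in Q:|g(x)-g'(x)|>2(b+1)a\}$ has measure at most $C_d\,v^2(W/a)^d$, and it is empty if $v\,(W/a)^d<c_d$.
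\end{lemma}

\begin{proof}
Let $\psi$ be the sum of the four convex parts of $g$ and $g'$. Apply Lemma~\ref{lem:sections} to $\psi$, with $4W$ in place of $W$ and $C'v$ in place of $v$, where $C'=C'(d)$ is large. Let $x$ lie outside the exceptional set, and choose tangent planes of the four parts at $x$. The four differences between the parts and their tangent planes are non-negative, and their sum is at most $a$ on a compact convex set $S\subset Q$ with $x\in S$ and $|S|>C'v$. Hence every simplex in $S$ is flat, and $|g-g'-\zeta|\le a$ on $S$ for an affine $\zeta$ with $\zeta(x)=g(x)-g'(x)$.

Let $|\zeta|$ attain its maximum $\mu$ over $S$ at $x_0$. Then $|\zeta|\ge\mu/2$ on $x_0+\frac14(S-x_0)$. By John's theorem, every convex body contains a simplex with a fraction of its volume depending only on $d$. So for large $C'$ this set contains a simplex of volume at least $v$. The hypothesis gives $\mu/2\le(b+1)a$, and therefore $|g(x)-g'(x)|\le2(b+1)a$.
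\end{proof}

\subsection{The algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1 (Discretization):} The set $U$ grows if we decrease $\alpha$ or increase $\bl$ and $\bc$, and $B_p(J)$ is continuous in $\alpha$ and $\theta$. So we may assume that $\alpha$ and $\theta$ are rational, $\bl\equiv L$ and $\bc(n)=\lceil Cn^\theta\rceil$ with $C\in\N$. Let $m$ be large and $v:=(\ln m)^2/m$. From now on $n$ runs through $1,2,4,\dots,n_\ast$, where $n_\ast$ is the first power of two with $n_\ast^\alpha\ge m^2$.

Let $a_n$ be the least integer power of two with $a_n\ge2n^{-\alpha}$, and let $W_n:=2\bc(n)^Ln^J$. Then $a_n\le W_n$ and $W_n/a_n\asymp n^\sigma$. For $f\in U$ choose $g_n\in\Sigma_n\subset\DC(W_n)$ with $\|f-g_n\|_{L^\infty}\le a_n$. By Lemma~\ref{lem:pieces}, $Q$ is covered by $N_n\le m^{o(1)}n^{dJ}$ simplices on which $g_n$ is affine.

Let $M=m^{O(1)}$ be a power of two with $M\ge m^2$ and $M\ge10dW_{n_\ast}/a_{n_\ast}$. Put $X:=\{0,\frac1M,\dots,\frac{M-1}M\}^d$, and let $\bar x\in X$ be the lower corner of the grid cube containing $x\in Q$. Functions in $\DC(W_n)$ vary by at most $a_n$ on a grid cube, so
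\begin{equation}\label{eq:grid}
 |f(x)-g_n(\bar x)|\le2a_n,\qquad|f(x)-f(\bar x)|\le3a_n .
\end{equation}
The boundary of a simplex meets $O(M^{d-1})$ grid cubes. Thus a simplex $T\subset Q$ with $|T|\ge v$ contains at least the fraction $v/2$ of $X$.

Let $\mathcal A$ be the set of affine functions with coefficients in $M^{-1}\Z\cap[-M,M]$. An affine function with gradient in $[-2W_n,2W_n]^d$ that is within $a_n$ of $g_n$ at some point of $Q$ has coefficients bounded by $M$. It is therefore within $a_n$ of an element of $\mathcal A$ on all of $Q$.

Let $\mathcal S$ be the family of all intersections of $X$ with $d+1$ closed half-spaces. It contains $X\cap T$ for every simplex $T$. By Sauer's lemma, half-spaces cut out $O((\#X)^{d+1})$ subsets of $X$. These can be listed by adding one point at a time and testing separability by linear programming. Hence $\mathcal S$ and $\mathcal A$ have polynomial size and can be listed in polynomial time.

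\textbf{Step 2 (From tails to norms):} Suppose that a function $E$ satisfies $|E|\le C$, and that the sets $\Omega_n:=\{|E|>Cn^{-\alpha}\}$ satisfy
\begin{equation}\label{eq:tail}
 |\Omega_n|\le m^{o(1)}\min\Big\{\frac{n^{d\sigma}}{m^2},\ \frac{n^{dJ}}m\Big\},\qquad \Omega_n=\varnothing\ \text{ if }\ vn^{d\sigma}\le1/C .
\end{equation}
We claim that $\|E\|_{L^p}\le m^{-B_p(J)+o(1)}$. Indeed, $|E|\lesssim n_\ast^{-\alpha}+\sum_nn^{-\alpha}\mathbf 1_{\Omega_n}$. The sum has $O(\ln m)$ terms, and $n_\ast^{-\alpha}\le m^{-2}\le m^{-B_p(J)}$.

If $n^{d\sigma}\ge m$, write $m=n^{du}$ with $0<u\le\sigma$, and let $w:=\min\{u,\sigma-u,J\}$. Then \eqref{eq:tail} and $|\Omega_n|\le1$ give $|\Omega_n|\le m^{o(1)}n^{-d(u-w)}$. By Lemma~\ref{lem:opt},
\[
 \|n^{-\alpha}\mathbf 1_{\Omega_n}\|_{L^p}\le m^{-(\alpha/d+(u-w)/p)/u+o(1)}\le m^{-B_p(J)+o(1)} .
\]
If $n^{d\sigma}<m$ and $\Omega_n\ne\varnothing$, then $n^{d\sigma}=m^{1-o(1)}$. The same estimate then holds with $u=\sigma$ and $w=0$. This proves the claim.

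\textbf{Step 3 (Statistical queries):} For all $n$, $S\in\mathcal S$ and $\zeta\in\mathcal A$, ask the query
\[
 \varphi_{n,S,\zeta}(x,z):=\mathbf 1\big[\bar x\in S\text{ and }|z-\zeta(\bar x)|>4a_n\big].
\]
Return any $f'\in U$ for which all answers are admissible; $f$ itself is one such function. If $P_f(\varphi)=0$ for one of these queries, then $P':=P_{f'}(\varphi)$ satisfies $P'\le\frac1m+\max\{\frac1m,\sqrt{P'/m}\}$, and so $P'\le3/m$.

Let $T$ be a simplex that is flat for $g_n$, with the parameters $a_n$ and $W_n$. By Step~1 there is $\zeta\in\mathcal A$ with $|g_n-\zeta|\le2a_n$ on $T$. By \eqref{eq:grid}, $P_f(\varphi_{n,X\cap T,\zeta})=0$. Consequently
\begin{equation}\label{eq:flat}
 \big|\{x:\bar x\in T,\ |f(x)-f'(x)|>8a_n\}\big|\le3/m .
\end{equation}
Summing over the affine pieces of $g_n$ gives $|\{|f-f'|>8a_n\}|\le3N_n/m$.

If in addition $|T|\ge v$, then $|\{x:\bar x\in T\}|\ge v/2>3/m$. By \eqref{eq:flat} and \eqref{eq:grid}, $T$ then contains a point at which $|g_n-g_n'|\le12a_n$, where $g_n'\in\Sigma_n$ approximates $f'$. Lemma~\ref{lem:compare} shows that $\{|f-f'|>28a_n\}$ has measure $O(v^2n^{d\sigma})$, and is empty if $vn^{d\sigma}$ is below a suitable constant. Thus $E=f-f'$ satisfies \eqref{eq:tail}, and $\bsq(U,\iota_p)\ge B_p(J)$.

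\textbf{Step 4 (Two estimators computable in polynomial time):} Draw $x_1,\dots,x_m$ independently and uniformly from $X$, and obtain values $z_i$ with $|z_i-f(x_i)|\le a_{n_\ast}$. For fixed $f$, consider the polynomially many sets
\[
 S\qquad\text{and}\qquad\{x\in S:|f(x)-\zeta(x)|>4a_n\},\qquad S\in\mathcal S,\ \zeta\in\mathcal A,\ n\le n_\ast .
\]
Except with probability $m^{O(1)}e^{-mv/2}$, each of them that contains at least the fraction $v/2$ of $X$ contains a sample point. We analyze the estimators on this event.

\emph{(a) If $n^{d(\sigma-J)}\le m$}, use linear programming to find numbers $s_i,s_i'$ and vectors $\xi_i,\xi_i'\in[-W_n,W_n]^d$ such that, for all $i$ and $j$,
\[
 s_j\ge s_i+\langle\xi_i,x_j-x_i\rangle,\qquad s_j'\ge s_i'+\langle\xi_i',x_j-x_i\rangle,\qquad|s_i-s_i'-z_i|\le2a_n .
\]
The values and subgradients of the convex parts of $g_n$ show that this is feasible. The function
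\[
 g'(x):=\max_i\big(s_i+\langle\xi_i,x-x_i\rangle\big)-\max_i\big(s_i'+\langle\xi_i',x-x_i\rangle\big)
\]
lies in $\DC(W_n)$ and satisfies $g'(x_i)=s_i-s_i'$. Hence $|g'-g_n|\le4a_n$ at all sample points, and every simplex in $Q$ of volume at least $v$ contains one. Put $G_n(x):=g'(\bar x)$. By Lemma~\ref{lem:compare}, $\{|f-G_n|>12a_n\}$ has measure $O(v^2n^{d\sigma})$, and is empty if $vn^{d\sigma}$ is below a suitable constant.

\emph{(b) If $n^{d(\sigma-J)}>m$}, accept a pair $(S,\zeta)\in\mathcal S\times\mathcal A$ if $|z_i-\zeta(x_i)|\le3a_n$ for all $x_i\in S$. Each affine piece of $g_n$ yields an accepted pair, so $X$ is covered by $N_n$ accepted sets. The greedy algorithm for set cover \cite{Chv} finds a cover by at most $N_n(1+\ln\#X)$ accepted sets. Put $G_n(x):=\zeta(\bar x)$, where $(S,\zeta)$ is the first selected pair with $\bar x\in S$. For an accepted pair, the set $\{x\in S:|f(x)-\zeta(x)|>4a_n\}$ contains no sample point, and so it makes up less than the fraction $v/2$ of $X$. With \eqref{eq:grid} we obtain
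\[
 |\{|f-G_n|>7a_n\}|\le vN_n(1+\ln\#X)\le m^{o(1)}n^{dJ}/m .
\]

The case distinction selects the smaller term in \eqref{eq:tail}. Hence the sets $\Omega_n':=\{|f-G_n|>12a_n\}$ obey the bounds \eqref{eq:tail} for all $n$.

\textbf{Step 5 (Combining the scales):} Put $F_1:=0$, and let $F_{2n}(x)$ be the point of the interval $[F_n(x)-12a_n,F_n(x)+12a_n]$ nearest to $G_{2n}(x)$. The algorithm returns the step function $F:=F_{n_\ast}$, which is a table of polynomial size. We always have $|F-F_n|\le12\sum_{n'\ge n}a_{n'}\lesssim n^{-\alpha}$; in particular $|F|\lesssim1$.

If $x\notin\bigcup_{n'\le n}\Omega'_{n'}$, then $|f(x)-F_n(x)|\le12a_n$. This follows by induction, since projecting onto an interval that contains $f(x)$ does not increase the distance to $f(x)$. The bounds in \eqref{eq:tail} increase with $n$ and there are $O(\ln m)$ scales, so $E=f-F$ satisfies the hypothesis of Step~2. The exceptional event of Step~4 has probability smaller than every power of $1/m$. Therefore $\EE\|f-F\|_{L^p}\le m^{-B_p(J)+o(1)}$, uniformly over $f\in U$.
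\end{proof}

\section{Hardness of approximation in \texorpdfstring{$L^p$}{Lp}}\label{sec:hard}

We use the notation of Section~\ref{sec:rich}. Given $u,w$ as in \eqref{eq:uw}, fix $0<u'<u$ and put $m:=\lfloor n^{du'}\rfloor$, so that $mh^d\lesssim n^{-d(u-u')}$. Suppose that for all large $n$ an algorithm has worst-case expected error
\begin{equation}\label{eq:goal}
 \gtrsim a\,(Nh^d)^{1/p}.
\end{equation}
By \eqref{eq:norm}, its order is then at most $(\alpha/d+(u-w)/p)/u'$. If this holds for all such $u,w,u'$, its order is at most $B_p(t)$ by Lemma~\ref{lem:opt}.

\begin{theorem}\label{thm:sqhard}
If $L\ge3$, then $\bsq(U,\iota_p)\le B_p(\lfloor(L-1)/2\rfloor)$.
\end{theorem}

\begin{proof}
Let $t:=\lfloor(L-1)/2\rfloor$ and $V:=(2h)^d$, and consider an algorithm that asks at most $m^C$ queries. Choose an even $q$ so large that $m^C(4qmV)^{q/2}\to0$. Let $f_\chi:=f_{\chi,y}$ be the random function of Lemma~\ref{lem:indep}.

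\textbf{Step 1 (One query):} Fix a query $\varphi$. The integral of $\varphi(x,f_\chi(x))$ over the support of the pyramid in $c$ is a number $Y_c(\chi(c))\in[0,V]$. The integral over the rest of $Q$ is non-negative and independent of $\chi$. With $\bar P:=\EE P_{f_\chi}(\varphi)$ and $b_c:=\frac12(Y_c(1)-Y_c(-1))$, we get
\[
 P_{f_\chi}(\varphi)=\bar P+\sum_cb_c\chi(c),\qquad\sum_cb_c^2\le V\sum_c|b_c|\le V\bar P .
\]
The $q$-th moment of the sum is the same as for independent signs. By Khintchine's inequality it is at most $(qV\bar P)^{q/2}$. So, except with probability $(4qmV)^{q/2}$,
\[
 |P_{f_\chi}(\varphi)-\bar P|\le\tfrac12\sqrt{\bar P/m}.
\]
In this case $\bar P$ is an admissible answer. Indeed, if $\bar P\le4/m$, the right-hand side is at most $1/m$. Otherwise $P_{f_\chi}(\varphi)\ge\frac34\bar P$, and the right-hand side is at most $\sqrt{P_{f_\chi}(\varphi)/m}$.

\textbf{Step 2 (Completing the proof):} Answer each query by $\bar P$ if this is admissible, and by the exact value otherwise. Fix the random choices of the algorithm, and let $F$ be its output when every query receives the answer $\bar P$. This run does not depend on $\chi$. By Step~1 and the union bound, it is the actual run with probability $1-o(1)$. Since $\|f_\chi-F\|_{L^p}+\|f_{-\chi}-F\|_{L^p}\ge2\|f_\chi\|_{L^p}$ and the law of $\chi$ is symmetric, we have $\|f_\chi-F\|_{L^p}\ge\|f_\chi\|_{L^p}$ with probability at least $\frac12$. The average error is thus at least $(\frac12-o(1))\|f_\chi\|_{L^p}$, which gives \eqref{eq:goal}.
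\end{proof}

\begin{remark}
The same functions defeat every estimator $F$ that is a polynomial of degree at most $q/2$ in the values at $m$ uniform random points, with coefficients depending arbitrarily on these points. Indeed, $\|f_\chi-F\|_{L^2}^2$ has degree at most $q$ in $\chi$, so its mean is the same as for independent signs. Each pyramid is missed with probability at least $1-mV$, so this mean is at least $(1-o(1))\|f_\chi\|_{L^2}^2$.
\end{remark}

\begin{theorem}\label{thm:polyhard}
If $L\ge4$ and Assumption~\ref{ass:prg} holds, then $\bpoly(U,\iota_p)\le B_p(J-1)$.
\end{theorem}

\begin{proof}
Let $t:=J-1$. We turn a polynomial-time algorithm into a test whose input is a family of signs $\chi$.

\textbf{Step 1 (The test):} Tile $[\frac H4,\frac{3H}4]^d$ by $R:=(H/(4h))^d$ cubes of side $2h$, and choose the offset $y$ uniformly among their centers. Run the algorithm on $f_{\chi,y}$ and call its output $F$. Choose a uniform cell $c$ and a uniform point $x\in y_c+[-2^{-d}h,2^{-d}h]^d$. Accept if $\chi(c)F(x)>0$. The values of $f_{\chi,y}$ at rational points are easily computed from $\chi$, and $F(x)$ depends on polynomially many binary digits of $x$. So the test is a randomized circuit of size $n^{O(1)}$. Its advantage is an average of advantages of deterministic circuits, so Lemma~\ref{lem:pseudo} applies to it.

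\textbf{Step 2 (Independent signs):} Call a cell $c$ \emph{seen} if $\|x_i-y_c\|_1<h$ for some sample point $x_i$. The sample points are independent of $y$, and each of them lies in such a set for at most one of the $R$ offsets. Since $NR=(4h)^{-d}$, the expected number of seen cells is at most $m/R=o(N)$. Given $y$, the random choices of the algorithm and the signs of the seen cells, the output is determined, while the remaining signs are independent and uniform. Hence the test accepts with probability at most $\frac12+o(1)$.

\textbf{Step 3 (Pseudorandom signs):} For the signs of Lemma~\ref{lem:pseudo}, the test must therefore reject with probability at least $\frac12-o(1)$. At the test point we have $\chi(c)f_{\chi,y}(x)\ge a/2$, so rejection implies $|f_{\chi,y}(x)-F(x)|\ge a/2$. Given $y$, the test point is uniform on a set of measure $\asymp Nh^d$. The inequalities of Markov and H\"older give
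\[
 \tfrac12-o(1)\le\frac2a\,\EE|f_{\chi,y}(x)-F(x)|\lesssim\frac{\EE\|f_{\chi,y}-F\|_{L^p}}{a\,(Nh^d)^{1/p}} .
\]
All these functions $f_{\chi,y}$ belong to $U$, so \eqref{eq:goal} follows.
\end{proof}

\begin{remark}\label{rem:adaptive}
The bound $\alpha/(d\tau)$ with $\tau=\min\{J-1,\sigma/2\}$ also holds for adaptively chosen sample points. Take $u'<w$, so that $m=o(N)$, and call a cell seen if its interior contains a sample point. At most $m$ cells are seen, and given the run the other signs remain independent and uniform. The rest of the proof is unchanged. Now let $u$ and $u'$ tend to $w$, and then $w\uparrow\tau$.
\end{remark}

\section{Error bounds and hardness for numerical integration}\label{sec:int}

\begin{theorem}\label{thm:int}
For $L\ge2$ we have $\bpoly(U,T_{\int})\ge\frac12+B_2(J)$. If $L\ge4$ and Assumption~\ref{ass:prg} holds, then $\bpoly(U,T_{\int})\le\frac12+B_2(J-1)$.
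\end{theorem}

\begin{proof}
\textbf{Step 1 (Error bound):} As in \cite[Theorem~8.4]{GV}, we use a control variate. Compute the step function $F$ of Theorem~\ref{thm:upper} from $m':=\lfloor m/2\rfloor$ samples. Return the exact integral of $F$ plus the mean of $f-F$ over $m'$ new uniform points of $X$. By \eqref{eq:grid}, the grid and the finite precision contribute an error $O(m^{-2})$. The variance of the mean therefore gives an expected error
\[
 \lesssim m^{-1/2}\,\EE\|f-F\|_{L^2}+m^{-2}\le m^{-1/2-B_2(J)+o(1)},
\]
where we used $B_2(J)\le\frac32$.

\textbf{Step 2 (Hardness):} Keep the setting of Theorem~\ref{thm:polyhard}. We have $\int_Qf_{\chi,y}=I\sum_c\chi(c)$ with $I:=a(2h)^d/(d+1)!$. Let the test accept if the output of the algorithm is within $I\sqrt N/8$ of this integral.

For independent signs, the number $N'$ of unseen cells is at least $N/2$ with probability $1-o(1)$. Condition as in Step~2 of that proof. Acceptance then requires a binomial variable with parameters $N'$ and $\frac12$ to lie in a fixed interval of length $\sqrt N/8\le\sqrt{N'}/4$. Each value has probability at most $1/\sqrt{N'}$, so the test accepts with probability at most $\frac14+o(1)$.

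By Lemma~\ref{lem:pseudo}, the same holds for the pseudorandom signs. The worst-case expected error on $U$ is thus $\gtrsim I\sqrt N\asymp n^{-\alpha-du+dw/2}$. Letting $u'\uparrow u$, the order is at most
\[
 \frac{\alpha+du-dw/2}{du}=\frac12+\frac{\alpha/d+(u-w)/2}u .
\]
Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\appendix
\section{Postponed technical results}\label{sec:app}

\subsection{An optimization result}

\begin{lemma}\label{lem:opt}
For $t\in\N$ and $1\le p\le\infty$,
\[
 B_p(t)=\min\Big\{\frac{\alpha/d+(u-w)/p}u:\ u>0,\ 0\le w\le\min\{u,\sigma-u,t\}\Big\}.
\]
The infimum over the pairs satisfying \eqref{eq:uw} has the same value.
\end{lemma}

\begin{proof}
For given $u$ it is optimal to take $w=\min\{u,\sigma-u,t\}$. On the intervals $(0,\tau]$, $[\tau,\sigma-\tau]$ and $[\sigma-\tau,\sigma]$, the objective then equals
\[
 \frac{\alpha}{du},\qquad\frac1p+\frac{\alpha/d-\tau/p}u,\qquad\frac2p+\frac{\alpha/d-\sigma/p}u,
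\]
respectively. The signs of the numerators show that the minimum is attained at $u=\tau$, $u=\sigma-\tau$ and $u=\sigma$ in the three cases of \eqref{eq:B}. The last claim follows by continuity.
\end{proof}

\subsection{Small sections of a convex function}

\begin{lemma}\label{lem:sections}
Let $\psi:\R^d\to\R$ be convex with subgradients in $[-W,W]^d$, and let $0<a\le W$ and $v>0$. For $x\in Q$ and $\xi\in\partial\psi(x)$ put
\[
 S(x,\xi):=\{y\in Q:\psi(y)-\psi(x)-\langle\xi,y-x\rangle\le a\}.
\]
The points $x\in Q$ with $|S(x,\xi)|\le v$ for some $\xi\in\partial\psi(x)$ lie in a set of measure at most $C_d\,v^2(W/a)^d$. There are no such points if $v<(a/(2dW))^d$.
\end{lemma}

\begin{proof}
Fix $x$ and $\xi$ such that $S:=S(x,\xi)$ has measure at most $v$. Write $D(y):=\psi(y)-\psi(x)-\langle\xi,y-x\rangle$, so that $0\le D(y)\le2W\|y-x\|_1$. Then $S$ contains a cube of side $a/(2dW)$, which proves the last claim. It also contains a segment of length $a/(2W)$ in each coordinate direction. Hence
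\[
 P:=\{\xi'\in\R^d:|\langle\xi'-\xi,y-y'\rangle|\le a/2\text{ for all }y,y'\in S\}
\]
is contained in $[-2W,2W]^d$. By John's theorem, $S$ lies in a translate of a centered ellipsoid $\mathcal E$ with $|\mathcal E|\le d^dv$. The set $P-\xi$ contains $a/4$ times the polar of $\mathcal E$, and so $|P|\ge c_da^d/v$.

For $\xi'\in\R^d$, let $S^\ast(\xi')$ be the set of $y\in Q$ at which $\psi-\langle\xi',\cdot\rangle$ exceeds its minimum over $Q$ by at most $a/2$. We claim that
\begin{equation}\label{eq:incl}
 x\in S^\ast(\xi')\subset S\qquad\text{for all }\xi'\in P .
\end{equation}
Put $\zeta(y):=\langle\xi'-\xi,y-x\rangle$. For $y\in Q$, convexity shows that $x+(y-x)/\max\{1,D(y)/a\}$ lies in $S$. Thus $|\zeta|\le\frac12\max\{a,D\}$ on $Q$. The function $\psi-\langle\xi',\cdot\rangle$ differs by a constant from $D-\zeta$, which vanishes at $x$ and is at least $-a/2$ on $Q$. This gives $x\in S^\ast(\xi')$. If $y\in S^\ast(\xi')$, then $D(y)-\zeta(y)\le a/2$. Hence $D(y)\le\frac a2+\frac12\max\{a,D(y)\}$, which forces $D(y)\le a$. This proves \eqref{eq:incl}.

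Finally, consider the Borel set
\[
 \big\{(y,\xi')\in Q\times[-2W,2W]^d:\ y\in S^\ast(\xi'),\ |S^\ast(\xi')|\le v\big\}.
\]
Integrating first in $y$ shows that its measure is at most $v(4W)^d$. By \eqref{eq:incl}, its fiber over each point $x$ as above has measure at least $c_da^d/v$. Fubini's theorem and Markov's inequality complete the proof.
\end{proof}

\end{document}
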